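# On the Helly Number and the Criteria Needed to Decide Pareto Optimality for Strictly Quasi-Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehrgott and Nickel proved that three criteria at a time decide Pareto optimality for upper semi-continuous strictly quasi-convex objectives on a convex subset of the plane. They left higher dimensions open. We treat every feasible set with finite Helly number $h$ and assume no continuity. For strictly quasi-convex objectives, a point is Pareto optimal if and only if the criteria can be covered by subproblems with at most $h$ criteria, for each of which the point is Pareto optimal. Thus $n+1$ criteria suffice for convex subsets of $\mathbb R^n$, and $2^d(n-d+1)$ suffice if $d$ of the variables are also required to be integer. The bound $h$ is best possible for every closed or convex feasible set. For fixed $h$, a problem with $Q$ such criteria needs only $O(Q^{h-1})$ tests of small subproblems. If $r\ge1$ objectives are allowed to be merely quasi-convex, the exact number of criteria on $\mathbb R^n$, $n\ge2$, becomes $\max\{2,r\}\,n+1$. We also give a negative answer to a second question of Ehrgott and Nickel, on quasi-convex objectives.

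**Keywords.** Multicriteria optimization, Pareto optimality, strictly quasi-convex functions, Helly number, mixed-integer problems.

## 1 Introduction

A decision is Pareto optimal when no criterion can be improved without worsening another. In some problems the criteria far outnumber the variables, for instance when a large group has to agree on the site of one facility. One would then like to recognize Pareto optimal decisions from subproblems that contain only a few of the criteria.

Most results of this kind concern weak Pareto optimality. Ward [2] for convex objectives, and Malivert and Boissard [3] for upper semi-continuous strictly quasi-convex objectives, showed that on a convex subset of $\mathbb R^n$ the weak Pareto set is the union of the Pareto sets of the subproblems with at most $n+1$ criteria. Popovici [4] studied such representations under the name of Pareto reducibility and brought in Helly numbers in [5]. Plastria [6] obtained further results on the weak Pareto set of quasi-convex problems. A representation of the weak Pareto set does not tell us which of its points are Pareto optimal.

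The closest earlier result is that of Ehrgott and Nickel [1], who did address this distinction. They assume a convex feasible set in $\mathbb R^2$ and upper semi-continuous strictly quasi-convex objectives. They prove that a point is Pareto optimal if and only if one of two conditions holds. Either it is strictly Pareto optimal for at most three criteria, or the criteria can be covered by sets of size at most three for each of which it is Pareto optimal. This gives a procedure that examines $O(Q^3)$ subproblems, where $Q$ is the number of criteria. They ask whether the theorem extends to higher dimensions. They also ask whether, for quasi-convex objectives, every Pareto solution is Pareto optimal for some subproblem with at most $n+1$ criteria. (The abstract of their earlier report [7] announces a dimension-dependent bound for convex problems. We know only that abstract, and [1] states the higher-dimensional case as open.)

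We answer the first question affirmatively, and the second negatively for every $n\geq 2$. Our main result (Theorem 4.4) says that for strictly quasi-convex objectives the covering condition alone characterizes Pareto optimality, with three replaced by the Helly number $h$ of the feasible set. The dimension is arbitrary, the feasible set need not be convex, and the objectives need not be semi-continuous. In particular, mixed-integer problems are included. The bound is exact for every closed or convex feasible set. Moreover, any prescribed set of criteria can be completed to a subproblem for which a given Pareto solution is optimal by adding at most $h-1$ criteria in total. For fixed $h$ we obtain a procedure with $O(Q^{h-1})$ tests, which is $O(Q^2)$ in the setting of [1].

The description of Pareto optimality by level sets is the one used in [1]. That a single optimal value is held in place by at most $h-1$ constraints is classical, see [10], [11], [12] and [13]. The difficulty here is that each criterion brought in as a constraint must itself be held in place, so that the argument has to be repeated. Our main step (Theorem 4.1) shows that all repetitions together add at most $h-1$ criteria. The count in Theorem 4.3 resembles Reay's decomposition of positive bases ([14], see also [15]), and the number $2h-2$ obtained there also occurs in quantitative Helly theorems for discrete sets [16].

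Section 2 fixes the notation. Section 3 contains counterexamples for quasi-convex objectives and the facts on Helly numbers that we need. The main theorem, the algorithm and the result for partly quasi-convex problems are proved in Section 4. Section 5 illustrates the construction, and Section 6 lists some remaining questions.

## 2 Pareto Optimality

We study the problem

$$\min_{x\in\mathcal X}\ \bigl(f^1(x),\dots,f^Q(x)\bigr),\tag{MOP}$$

where $\mathcal X\subseteq\mathbb R^n$ has at least two points and $f^q:\mathbb R^n\to\mathbb R$ for $q\in\mathcal Q:=\{1,\dots,Q\}$. For $\mathcal J\subseteq\mathcal Q$, a point $x\in\mathcal X$ is called

- Pareto optimal for $\mathcal J$ if no $y\in\mathcal X$ dominates it, that is, satisfies $f^q(y)\le f^q(x)$ for all $q\in\mathcal J$ with at least one strict inequality;
- strictly Pareto optimal for $\mathcal J$ if no $y\in\mathcal X\setminus\{x\}$ satisfies $f^q(y)\le f^q(x)$ for all $q\in\mathcal J$;
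- weakly Pareto optimal for $\mathcal J$ if no $y\in\mathcal X$ satisfies $f^q(y)<f^q(x)$ for all $q\in\mathcal J$.

The set of Pareto optimal points for $\mathcal J$ is $\mathcal X_{Par}(\mathcal J)$, and $\mathcal X_{Par}:=\mathcal X_{Par}(\mathcal Q)$.

Let $x^*\in\mathcal X$ be the point under consideration. We take level sets in the whole space and write

$$L^q_\le:=\{x\in\mathbb R^n:f^q(x)\le f^q(x^*)\},\qquad L^q_<:=\{x\in\mathbb R^n:f^q(x)<f^q(x^*)\},$$

$$S(\mathcal J):=\mathcal X\cap\bigcap_{q\in\mathcal J}L^q_\le ,\qquad S(\emptyset):=\mathcal X .$$

We say that $\mathcal J$ *blocks* $q\in\mathcal Q$ if $S(\mathcal J)\cap L^q_<=\emptyset$. In words, $f^q$ cannot be improved without worsening a criterion of $\mathcal J$. A set that blocks each of its own elements is *self-blocking*. The next lemma is immediate from these definitions and from $L^q_<\subseteq L^q_\le$.

**Lemma 2.1** *The following hold.*

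1. *$x^*\in\mathcal X_{Par}(\mathcal J)$ if and only if $\mathcal J$ is self-blocking.*
2. *If $\mathcal J$ blocks $q$, so does every superset of $\mathcal J$.*
3. *$\mathcal J$ blocks $q$ if and only if $\mathcal J\cup\{q\}$ does.*

In particular, a union of self-blocking sets is self-blocking. This gives the sufficient condition of [1], which needs no convexity.

**Corollary 2.1** *If $\mathcal J_1\cup\dots\cup\mathcal J_k=\mathcal Q$ and $x^*\in\mathcal X_{Par}(\mathcal J_i)$ for all $i$, then $x^*\in\mathcal X_{Par}$.*

Our question is how small the sets $\mathcal J_i$ can be taken when $x^*\in\mathcal X_{Par}$.

## 3 Quasi-Convex Objectives

A function $f$ is *quasi-convex* if

$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}\qquad\text{for all }x,y\in\mathbb R^n,\ \lambda\in(0,1).$$

Its level sets and strict level sets are then convex. As in [1], $f$ is *strictly quasi-convex* if, in addition, the inequality is strict whenever $f(x)\ne f(y)$. Such functions are also called explicitly quasi-convex, and they include all convex functions.

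In the three examples of this section $\mathcal X=\mathbb R^n$ and $x^*=0$. For affine functions $g,\ell$ with $g(0)<0<\ell(0)$ let

$$\varphi[g,\ell]:=\max\{g,\min\{0,\ell\}\}.$$

This function is continuous and quasi-convex, and it vanishes at $0$. Its level sets at $0$ are

$$L_\le=\{g\le0\},\qquad L_<=\{g<0,\ \ell<0\}.\tag{1}$$

We first show that, for quasi-convex objectives, there may be no proper subproblem for which a Pareto solution remains optimal.

**Example 3.1** Let $n\ge2$ and $Q\ge2$. Choose distinct unit vectors $u_1,\dots,u_Q$. With indices modulo $Q$, put $g_q(x):=\langle u_q,x\rangle-1$ and $f^q:=\varphi[g_q,-g_{q+1}]$. By (1), the sets $L^q_<$ and $L^{q+1}_\le$ are disjoint. Hence $0\in\mathcal X_{Par}$.

Let $\emptyset\ne\mathcal J\subsetneq\mathcal Q$, and choose $q\in\mathcal J$ with $q+1\notin\mathcal J$. For $\tau>1$ close to $1$, the point $y=\tau u_{q+1}$ satisfies $g_{q+1}(y)>0$ and $g_j(y)<0$ for all $j\ne q+1$. So $y\in S(\mathcal J)\cap L^q_<$, and $0\notin\mathcal X_{Par}(\mathcal J)$.

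For $Q\ge n+2$ this answers the second question of [1] in the negative. For $n=1$ the answer is positive. The sets $L^q_\le$ are then intervals containing $x^*$, so at most two of them have the same intersection as all of them, and these criteria form a self-blocking set.

The next two examples give lower bounds when only $r$ objectives fail to be strictly quasi-convex. Theorem 4.6 will show that they are extremal.

**Example 3.2** Take the $2n$ linear criteria $\pm x_1,\dots,\pm x_n$ and the quasi-convex criterion $f^{2n+1}(x):=\min\{0,1-\sum_i x_i\}$. Since $S(\mathcal Q)=\{0\}$, the origin is Pareto optimal. Let $\mathcal J$ be self-blocking with $2n+1\in\mathcal J$, and let $e_i$ be the $i$-th unit vector. Then $\mathcal J$ contains the criterion $x_i$, because otherwise $2e_i$ dominates $0$. Therefore it also contains $-x_i$, because otherwise $-e_i$ dominates $0$. So $\mathcal J$ consists of all $2n+1$ criteria.

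**Example 3.3** Let $n\ge2$ and $r\ge2$. Choose distinct unit vectors $v_1,\dots,v_r$. For each $t$, let $a_{t,1},\dots,a_{t,n}$ be the vertices of a small $(n-1)$-simplex with barycenter $v_t$ in the hyperplane $\langle v_t,x\rangle=1$. These $n$ vectors are linearly independent. Put

$$g_{t,i}(x):=\langle a_{t,i},x\rangle-1,\qquad \ell_t(x):=1-\langle v_t,x\rangle=-\frac1n\sum_{i=1}^n g_{t,i}(x).$$

Then $g_{t,i}(v_t)=0$. If the simplices are small enough, we also have $g_{s,i}(v_t)<0$ for $s\ne t$.

We define $rn+1$ criteria, indexed by a symbol $b_1$ and by the pairs $(t,i)$:

$$f^{b_1}:=\varphi[-1,\ell_1],\qquad f^{(t,1)}:=\varphi[g_{t,1},\ell_{t+1}]\ \ (t<r),\qquad f^{(t,i)}:=\max\{g_{t,i},0\}\ \text{ otherwise}.$$

Write $b_{t+1}:=(t,1)$ for $t<r$. All criteria except $b_1,\dots,b_r$ are convex and are minimized at $0$. On $S(\mathcal Q)$ all $g_{t,i}$ are nonpositive, so all $\ell_t$ are nonnegative. By (1), $0\in\mathcal X_{Par}$.

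Fix $(t,i)$, and choose $w$ with $\langle a_{t,i},w\rangle=1$ and $\langle a_{t,j},w\rangle=0$ for $j\neq i$. For small $\varepsilon>0$, the point $y=v_t+\varepsilon w$ satisfies

$$\ell_t(y)<0,\qquad g_{t,j}(y)=0\ \ (j\ne i),\qquad g_{s,j}(y)<0\ \ (s\ne t).$$

Thus $y$ lies in $L^{b_t}_<$, and in $L^q_\le$ for every $q\neq(t,i)$. A self-blocking set containing $b_t$ must therefore contain $(t,1),\dots,(t,n)$. By induction on $t$, the only self-blocking set containing $b_1$ is the set of all $rn+1$ criteria.

Our upper bounds are expressed by the *Helly number* $h(\mathcal X)$. This is the least $h$ with the following property: a finite family of convex subsets of $\mathbb R^n$ has a common point in $\mathcal X$ whenever every subfamily with at most $h$ members does. Clearly $h(\mathcal X)\ge2$, and intersecting $\mathcal X$ with a convex set does not increase the Helly number. The first statement below is Helly's theorem [8]. The second is due to Doignon [9], Bell [10] and Scarf [11] for $d=n$; for the general case see Hoffman [12] and Averkov and Weismantel [13].

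**Theorem 3.1** *If $\mathcal X$ is convex, then $h(\mathcal X)=\dim\mathcal X+1$. Furthermore,*

$$h(\mathbb Z^d\times\mathbb R^{n-d})=2^d(n-d+1).$$

From now on we assume that $h:=h(\mathcal X)$ is finite. We use it through the following standard observation.

**Lemma 3.1** *Let $N$ be a finite index set with $|N|\ge h+1$, and let $y_i\in\mathcal X$ for $i\in N$. Then there is a point $z\in\mathcal X$ with*

$$z\in\operatorname{conv}\{y_i:i\in N\setminus\{k\}\}\qquad\text{for every }k\in N.$$

**Proof.** Consider at most $h$ of these convex hulls. Some index $i\in N$ is omitted by none of them, so they have the common point $y_i\in\mathcal X$. The claim follows from the definition of $h$. $\square$

For quasi-convex objectives, the Helly property shows directly that each criterion $q$ of a Pareto solution is blocked by at most $h-1$ criteria. Indeed, among the convex sets $L^q_<,L^1_\le,\dots,L^Q_\le$ there are at most $h$ without a common feasible point, and $L^q_<$ must be one of them. However, $q$ and its blockers need not form a self-blocking set. Example 3.1 shows that repairing this may draw in all criteria.

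## 4 Strictly Quasi-Convex Objectives

We now prove that, for strictly quasi-convex objectives, the repairs are limited. Strict quasi-convexity enters only through the following lemma.

**Lemma 4.1** *Let $f^q$ be strictly quasi-convex and let $Y\subseteq L^q_\le$. If $z\in\operatorname{conv}Y$ and $z\notin L^q_<$, then $z\in\operatorname{conv}(Y\setminus L^q_<)$.*

**Proof.** Let $D:=\operatorname{conv}(Y\setminus L^q_<)$, which is contained in $L^q_\le$. Both $D$ and $L^q_<$ are convex. If $x\in L^q_<$ and $y\in D\setminus L^q_<$, then $f^q(x)<f^q(y)=f^q(x^*)$, so the open segment between $x$ and $y$ lies in $L^q_<$. Hence $D\cup L^q_<$ is convex. It contains $Y$, and therefore $z$. $\square$

A *step* is a triple $(q,\mathcal I,\mathcal T)$ with $q\in\mathcal I\subseteq\mathcal T\subseteq\mathcal Q$ such that

- $\mathcal T$ blocks $q$, and
- $\mathcal T\setminus\{j\}$ does not block $q$, for any $j\in\mathcal T\setminus\mathcal I$.

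Its *length* is $|\mathcal T\setminus\mathcal I|$. If $q\in\mathcal I\subseteq\mathcal U$ and $\mathcal U$ blocks $q$, then deleting superfluous elements of $\mathcal U\setminus\mathcal I$ one at a time gives a step $(q,\mathcal I,\mathcal T)$ with $\mathcal T\subseteq\mathcal U$. Its length is positive unless $\mathcal I$ already blocks $q$.

Steps $(q_s,\mathcal I_s,\mathcal T_s)$, $s=1,\dots,t$, form a *chain* if $\mathcal T_s\subseteq\mathcal I_{s+1}$ for all $s<t$. The next theorem says that the bound $h-1$ for one step also holds for a whole chain.

**Theorem 4.1** *Let all objectives be quasi-convex and let $x^*\in\mathcal X$. Let $(q_s,\mathcal I_s,\mathcal T_s)$, $s=1,\dots,t$, be a chain in which $f^{q_1},\dots,f^{q_{t-1}}$ are strictly quasi-convex. Then*

$$\sum_{s=1}^t|\mathcal T_s\setminus\mathcal I_s|\le h-1 .$$

**Proof.** The sets $P_s:=\mathcal T_s\setminus\mathcal I_s$ are pairwise disjoint. For each $j\in P_s$, the definition of a step provides a point

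$$y_j\in S(\mathcal T_s\setminus\{j\})\cap L^{q_s}_< .\tag{2}$$

Put $y_0:=x^*$ and $N_s:=\{0\}\cup P_s\cup\dots\cup P_t$. Since the sets $\mathcal T_s$ increase with $s$, (2) gives

$$y_i\in L^q_\le\qquad\text{whenever } i\in N_s,\ q\in\mathcal T_s,\ q\ne i.\tag{3}$$

Suppose the claim is false. Then $|N_1|\ge h+1$. By Lemma 3.1 there is a point $z\in\mathcal X$ for which the following statement holds with $s=1$:

$$z\in\operatorname{conv}\{y_i:i\in N_s\setminus\{k\}\}\qquad\text{for every }k\in N_s.\tag{$H_s$}$$

First we show that $(H_s)$ implies $z\notin L^{q_s}_<$. Let $q\in\mathcal T_s$. Apply $(H_s)$ with $k=q$ if $q\in N_s$, and with $k=0$ otherwise. By (3), all points in the resulting convex hull lie in the convex set $L^q_\le$. Hence $z\in L^q_\le$. As $q\in\mathcal T_s$ was arbitrary, $z\in S(\mathcal T_s)$. Since $\mathcal T_s$ blocks $q_s$, we get $z\notin L^{q_s}_<$.

Next we show that $(H_s)$ implies $(H_{s+1})$ for $s<t$. Let $k\in N_{s+1}$ and $Y:=\{y_i:i\in N_s\setminus\{k\}\}$, so that $z\in\operatorname{conv}Y$. The index $q_s$ belongs to $\mathcal I_s$, which is disjoint from $N_s$. So (3) gives $Y\subseteq L^{q_s}_\le$. Since $z\notin L^{q_s}_<$, Lemma 4.1 yields

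$$z\in\operatorname{conv}(Y\setminus L^{q_s}_<).$$

By (2), every $y_j$ with $j\in P_s$ lies in $L^{q_s}_<$. Therefore $Y\setminus L^{q_s}_<\subseteq\{y_i:i\in N_{s+1}\setminus\{k\}\}$, and $(H_{s+1})$ follows.

By induction $(H_t)$ holds, and so $z\notin L^{q_t}_<$. On the other hand, $(H_t)$ with $k=0$, together with (2) and the convexity of $L^{q_t}_<$, gives

$$z\in\operatorname{conv}\{y_j:j\in P_t\}\subseteq L^{q_t}_< .$$

This is a contradiction. $\square$

Our first application completes a prescribed set of criteria at a cost that does not depend on its size.

**Theorem 4.2** *Let all objectives be strictly quasi-convex and let $x^*\in\mathcal X_{Par}$. Every $\mathcal K\subseteq\mathcal Q$ is contained in a set $\mathcal J\subseteq\mathcal Q$ with $|\mathcal J\setminus\mathcal K|\le h-1$ and $x^*\in\mathcal X_{Par}(\mathcal J)$.*

**Proof.** Let $\mathcal T_0:=\mathcal K$. If $\mathcal T_{s-1}$ is not self-blocking, choose $q_s\in\mathcal T_{s-1}$ that it does not block. Since $\mathcal Q$ blocks $q_s$, there is a step $(q_s,\mathcal T_{s-1},\mathcal T_s)$ of positive length. The sets $\mathcal T_s$ increase strictly, so the process ends with a self-blocking set $\mathcal J=\mathcal T_t$. The steps form a chain whose total length is $|\mathcal J\setminus\mathcal K|$, and Theorem 4.1 gives the bound. $\square$

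The second application produces one small set that blocks all criteria at once. Here some objectives may be merely quasi-convex.

**Theorem 4.3** *Let all objectives be quasi-convex, and let all but at most $r\ge0$ of them be strictly quasi-convex. If $x^*\in\mathcal X_{Par}$, there is a set $\mathcal C\subseteq\mathcal Q$ with*

$$|\mathcal C|\le\max\{2,r\}\,(h-1)$$

*that blocks every $q\in\mathcal Q$. Consequently $x^*\in\mathcal X_{Par}(\mathcal J)$ whenever $\mathcal C\subseteq\mathcal J\subseteq\mathcal Q$.*

**Proof.** Let $\mathcal R$ be the set of strictly quasi-convex criteria, and put $\mathcal T_0:=\emptyset$. As long as some $q_s\in\mathcal R$ is not blocked by $\mathcal T_{s-1}$, choose a step $(q_s,\mathcal T_{s-1}\cup\{q_s\},\mathcal T_s)$. By part 3 of Lemma 2.1 its length is positive. The process ends with a set $\mathcal T_t$ that blocks all of $\mathcal R$. Let $a$ be the total length of this chain. Then $t\le a\le h-1$ by Theorem 4.1. Each step adds at most one criterion beyond those counted in its length, so

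$$|\mathcal T_t|\le a+t\le2a.$$

For each $b\in\mathcal Q\setminus\mathcal R$ separately, choose a step $(b,\mathcal T_t\cup\{b\},\mathcal T^b)$, and put $P^b:=\mathcal T^b\setminus(\mathcal T_t\cup\{b\})$. Append this one step to the chain. Theorem 4.1 still applies, because it does not require the last criterion to be strictly quasi-convex. Hence $|P^b|\le h-1-a$. By part 3 of Lemma 2.1, $\mathcal T_t\cup P^b$ blocks $b$.

Thus $\mathcal C:=\mathcal T_t\cup\bigcup_bP^b$ blocks every criterion, and

$$|\mathcal C|\le 2a+r(h-1-a)\le\max\{2,r\}\,(h-1).$$

The last assertion follows from parts 1 and 2 of Lemma 2.1. $\square$

Before collecting these results, we show that $h$ criteria can be needed.

**Example 4.1** Let $\mathcal X$ be closed or convex. By the minimality of $h$, there are convex sets $C_0,\dots,C_{h-1}$ without a common point in $\mathcal X$ such that any $h-1$ of them have one. Choose $p_i\in\mathcal X\cap\bigcap_{j\ne i}C_j$, and put

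$$F_i:=\operatorname{conv}\{p_j:j\ne i\}\subseteq C_i,\qquad \delta_i(x):=\operatorname{dist}(x,F_i)\qquad(i=0,\dots,h-1).$$

The functions $\delta_i$ are convex, and we take them as objectives.

The set $M:=\mathcal X\cap F_1\cap\dots\cap F_{h-1}$ contains $p_0$. It is compact, since either $\mathcal X$ is closed or $\mathcal X$ contains the polytopes $F_i$. Let $x^*$ minimize $\delta_0$ over $M$. Then $\delta_0(x^*)>0$, because $M\cap F_0=\emptyset$, and $\delta_i(x^*)=0$ for $i\ge1$. A point dominating $x^*$ would lie in $M$ and have a smaller value of $\delta_0$. So $x^*$ is Pareto optimal.

In a subproblem that contains $\delta_0$ but omits some $\delta_i$, all objectives vanish at $p_i$, and $p_i$ dominates $x^*$. Hence $\delta_0$ belongs to no proper subproblem for which $x^*$ is Pareto optimal.

We arrive at the main result.

**Theorem 4.4** *Let $\mathcal X\subseteq\mathbb R^n$ have finite Helly number $h$, let $f^1,\dots,f^Q$ be strictly quasi-convex, and let $x^*\in\mathcal X$. The following statements are equivalent.*

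1. *$x^*$ is Pareto optimal.*
2. *There are sets $\mathcal J_1,\dots,\mathcal J_k$ with union $\mathcal Q$ such that $|\mathcal J_i|\le h$ and $x^*\in\mathcal X_{Par}(\mathcal J_i)$ for all $i$.*
3. *Every $\mathcal K\subseteq\mathcal Q$ is contained in a set $\mathcal J\subseteq\mathcal Q$ with $|\mathcal J|\le|\mathcal K|+h-1$ and $x^*\in\mathcal X_{Par}(\mathcal J)$.*
4. *There is a set $\mathcal C\subseteq\mathcal Q$ with $|\mathcal C|\le2h-2$ such that for each $q\in\mathcal Q$ some $\mathcal J$ satisfies $q\in\mathcal J\subseteq\mathcal C\cup\{q\}$, $|\mathcal J|\le h$ and $x^*\in\mathcal X_{Par}(\mathcal J)$.*

*In particular,*

$$\mathcal X_{Par}=\bigcap_{q\in\mathcal Q}\ \ \bigcup_{\mathcal J\subseteq\mathcal Q:\ q\in\mathcal J,\ |\mathcal J|\le h}\mathcal X_{Par}(\mathcal J).\tag{4}$$

*For every closed or convex $\mathcal X$, the bound $h$ in statement 2 cannot be lowered, even for convex objectives.*

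**Proof.** Statement 1 implies statement 3 by Theorem 4.2. Statement 3, applied to singletons, implies statement 2. Statement 2 implies statement 1 by Corollary 2.1.

Assume statement 1, and take $\mathcal C$ from Theorem 4.3 with $r=0$. For each $q$ we have $x^*\in\mathcal X_{Par}(\mathcal C\cup\{q\})$. Applying Theorem 4.2 to this subproblem with $\mathcal K=\{q\}$ gives statement 4. Clearly statement 4 implies statement 2.

Formula (4) restates the equivalence of statements 1 and 2. The final assertion is Example 4.1. $\square$

By Theorem 3.1, $n+1$ criteria at a time suffice for every convex $\mathcal X\subseteq\mathbb R^n$. This answers the first question of [1]. For $n=2$ we recover the theorem of [1] without semi-continuity and without the alternative involving strict Pareto optimality. If $\mathcal X$ consists of the points of $\mathbb Z^d\times\mathbb R^{n-d}$ in a convex set, then $2^d(n-d+1)$ criteria suffice.

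Keeping the strict alternative would not lower the bound on $\mathbb R^n$. The origin is Pareto optimal for the criteria $x_1,\dots,x_n,-\sum_ix_i$, but for no nonempty proper subset of them. The criteria $\pm x_1,\dots,\pm x_n$ show that the bound $2h-2=2n$ in statement 4 is also attained on $\mathbb R^n$.

We turn to the number of subproblems that have to be examined. A *test* of $\mathcal J$ reports whether $x^*\in\mathcal X_{Par}(\mathcal J)$, and $\mathcal J$ *passes* if the answer is yes. Testing every set in (4) takes $O(Q^h)$ tests. Reusing criteria that have already been found saves a factor of $Q$.

**Algorithm for strictly quasi-convex (MOP)**

1. Put $\mathcal C:=\emptyset$.
2. For $q=1,\dots,Q$ do the following.
   - (a) Test all $\mathcal J$ with $q\in\mathcal J\subseteq\mathcal C\cup\{q\}$ and $|\mathcal J|\le h$. If one passes, continue with the next $q$.
   - (b) Otherwise test all $\mathcal J$ with $q\in\mathcal J\subseteq\mathcal Q$ and $|\mathcal J|\le h$. If none passes, STOP: $x^*\notin\mathcal X_{Par}$. If some pass, choose one such $\mathcal J$ and put $\mathcal C:=\mathcal C\cup\mathcal J$.
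3. STOP: $x^*\in\mathcal X_{Par}$.

**Theorem 4.5** *Under the assumptions of Theorem 4.4, the algorithm is correct and performs at most*

$$2^{h(h-1)}\,Q+h\sum_{i=0}^{h-1}\binom{Q-1}{i}$$

*tests, which is $O(Q^{h-1})$ for fixed $h$.*

*Conversely, let $\mathcal X$ be closed or convex and let $h\le m\le Q$. Any deterministic algorithm that decides Pareto optimality, and learns about the objectives only through tests of sets with at most $m$ elements, needs at least $\binom{Q-1}{h-1}\big/\binom{m-1}{h-1}$ tests in the worst case, even for convex objectives.*

**Proof.** Correctness follows from (4).

The set $\mathcal C$ is always a union of self-blocking sets, so it is self-blocking. Suppose that no set passes in (a). By Theorem 4.2, applied to the subproblem with criteria $\mathcal C\cup\{q\}$, this set is not self-blocking. It blocks every element of $\mathcal C$, so it does not block $q$. If $\mathcal J$ is then chosen in (b), the set $\mathcal C\cup\mathcal J$ blocks $q$. Hence there is a step $(q,\mathcal C\cup\{q\},\mathcal T)$ of positive length with $\mathcal T\subseteq\mathcal C\cup\mathcal J$.

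The steps obtained from successive enlargements of $\mathcal C$ form a chain. By Theorem 4.1, $\mathcal C$ is enlarged at most $h-1$ times. So (b) is executed at most $h$ times, and $|\mathcal C|\le h(h-1)$ throughout. This gives the upper bound.

For the lower bound, take $x^*$ and $\delta_0,\dots,\delta_{h-1}$ from Example 4.1. In the base instance let $f^1=\delta_0$, and let all other objectives be zero. Here $x^*$ is not Pareto optimal, and $\mathcal J$ passes if and only if $1\notin\mathcal J$.

For each $\mathcal H\subseteq\mathcal Q\setminus\{1\}$ with $|\mathcal H|=h-1$, form another instance by replacing the objectives indexed by $\mathcal H$ with $\delta_1,\dots,\delta_{h-1}$. Now $x^*$ is Pareto optimal, and $\mathcal J$ passes if and only if $1\notin\mathcal J$ or $\mathcal H\subseteq\mathcal J$.

On the base instance, a correct algorithm must therefore test a superset of $\mathcal H\cup\{1\}$ for each of the $\binom{Q-1}{h-1}$ sets $\mathcal H$. One test serves at most $\binom{m-1}{h-1}$ of them. $\square$

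In particular, for a two-dimensional convex feasible set, the optimal number of tests with three criteria has order $Q^2$.

We end this section by determining what is lost when strict quasi-convexity fails for some objectives.

**Theorem 4.6** *Let $\mathcal X$ have finite Helly number $h$. Let all objectives be quasi-convex, and let all but at most $r\ge1$ of them be strictly quasi-convex. Then $x^*\in\mathcal X$ is Pareto optimal if and only if $\mathcal Q$ can be covered by sets $\mathcal J_i$ with $x^*\in\mathcal X_{Par}(\mathcal J_i)$ and*

$$|\mathcal J_i|\le\max\{2,r\}\,(h-1)+1 .$$

*For $\mathcal X=\mathbb R^n$ with $n\ge2$, the resulting bound $\max\{2,r\}\,n+1$ is best possible for every $r\ge1$, even for continuous objectives.*

**Proof.** Sufficiency is Corollary 2.1. For necessity, take the sets $\mathcal C\cup\{q\}$, $q\in\mathcal Q$, with $\mathcal C$ from Theorem 4.3. Example 3.2 shows that the bound is attained for $r=1$, and Example 3.3 shows this for $r\ge2$. $\square$

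## 5 An Illustrative Example

We follow the proof of Theorem 4.2 on $\mathcal X=\mathbb Z^2$, where $h=4$. Let $x^*=(0,0)$ and consider the convex objectives

$$\begin{aligned}
f^1(x)&=|x_1+x_2-1|, & f^2(x)&=x_1-2x_2,\\
f^3(x)&=\max\{0,\,2x_2-x_1-1\}, & f^4(x)&=\max\{0,\,x_1+x_2-1\}.
\end{aligned}$$

The relevant values are as follows.

| $x$ | $f^1$ | $f^2$ | $f^3$ | $f^4$ |
|---|---|---|---|---|
| $(0,0)$ | 1 | 0 | 0 | 0 |
| $(1,0)$ | 0 | 1 | 0 | 0 |
| $(0,1)$ | 0 | −2 | 1 | 0 |
| $(1,1)$ | 1 | −1 | 0 | 1 |
| $(-1,0)$ | 2 | −1 | 0 | 0 |

The set $S(\{1,2,3\})$ consists of the integer solutions of $0\le x_1+x_2\le2$ and $x_1\le2x_2\le x_1+1$. These are $(0,0)$ and $(1,1)$. The fourth criterion excludes $(1,1)$, so $x^*$ is Pareto optimal.

Start from $\mathcal K=\{1\}$. The set $\{1,2,3\}$ blocks criterion 1, and the points $(1,0)$ and $(0,1)$ show that neither 2 nor 3 can be dropped. This is a step of length two. It does not finish the construction, because $(1,1)\in S(\{1,2,3\})$ improves $f^2$. A second step adds criterion 4. The total length is $3=h-1$.

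The table also shows that no proper subproblem containing $f^1$ has $x^*$ as a Pareto solution. Moreover, each of the last four rows is worse than $x^*$ in exactly one criterion, a different one in each case. So $x^*$ is not strictly Pareto optimal for any three criteria. The bound three of [1] thus fails for integer variables, while Theorem 4.4 gives the correct value four.

Repeated steps can also be needed on a convex feasible set. Let $\mathcal X=\mathbb R^2$, $x^*=(0,0)$ and

$$f^1(x)=-x_2,\qquad f^2(x)=\begin{cases}\arctan x_1,&x_2=0,\\ x_2+2\operatorname{sgn}x_2,&x_2\ne0,\end{cases}\qquad f^3(x)=-x_1 .$$

The function $f^2$ is constant or strictly monotone on every line, so it is strictly quasi-convex. It is not upper semi-continuous. Starting from $\{1\}$, the first step gives $\{1,2\}$, with $S(\{1,2\})=\{(x_1,0):x_1\le0\}$. Here $f^2$ can still be improved. The second step adds criterion 3 and gives $S(\{1,2,3\})=\{x^*\}$.

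For the two criteria $f^1,f^2$ alone, $x^*$ is weakly Pareto optimal, but it is Pareto optimal for none of $\{1\}$, $\{2\}$ and $\{1,2\}$. Hence semi-continuity cannot simply be dropped from the representation of the weak Pareto set in [3], although (4) does not need it.

## 6 Conclusions and Future Research

For strictly quasi-convex objectives on a closed or convex feasible set with finite Helly number, the size of the subproblems needed to cover the criteria of a Pareto solution is exactly that Helly number. The upper bound holds for every feasible set with finite Helly number and needs no continuity. Strict quasi-convexity is essential. On $\mathbb R^n$, $n\ge2$, a single merely quasi-convex objective raises the number from $n+1$ to $2n+1$, and no bound in terms of $n$ exists when all objectives may be merely quasi-convex.

Two questions remain. We have shown that the bound of Theorem 4.6 is attained on $\mathbb R^n$ for $n\ge2$, but we have not determined the exact value for mixed-integer feasible sets. Also, Theorem 4.5 counts tests with a yes or no answer. Its lower bound does not apply to a subroutine that also returns a dominating point, and it would be useful to know the optimal number of calls in that model.

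## References

[1] M. Ehrgott and S. Nickel. On the number of criteria needed to decide Pareto optimality. *Mathematical Methods of Operations Research*, 55:329–345, 2002.

[2] J. Ward. Structure of efficient sets for convex objectives. *Mathematics of Operations Research*, 14(2):249–257, 1989.

[3] C. Malivert and N. Boissard. Structure of efficient sets for strictly quasi convex objectives. *Journal of Convex Analysis*, 1(2):143–150, 1994.

[4] N. Popovici. Pareto reducible multicriteria optimization problems. *Optimization*, 54:253–263, 2005.

[5] N. Popovici. Involving the Helly number in Pareto reducibility. *Operations Research Letters*, 36:173–176, 2008.

[6] F. Plastria. On the structure of the weakly efficient set for quasiconvex vector minimization. *Journal of Optimization Theory and Applications*, 184:547–564, 2020.

[7] M. Ehrgott and S. Nickel. On the number of criteria needed to decide Pareto optimality. Report in Wirtschaftsmathematik 2, Universität Kaiserslautern, 1999.

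[8] E. Helly. Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 32:175–176, 1923.

[9] J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.

[10] D.E. Bell. A theorem concerning the integer lattice. *Studies in Applied Mathematics*, 56(2):187–188, 1977.

[11] H.E. Scarf. An observation on the structure of production sets with indivisibilities. *Proceedings of the National Academy of Sciences of the USA*, 74(9):3637–3641, 1977.

[12] A.J. Hoffman. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences*, 319:284–288, 1979.

[13] G. Averkov and R. Weismantel. Transversal numbers over subsets of linear spaces. *Advances in Geometry*, 12:19–28, 2012.

[14] J.R. Reay. Generalizations of a theorem of Carathéodory. *Memoirs of the American Mathematical Society*, 54, 1965.

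[15] I. Bárány. Positive bases, cones, Helly type theorems. arXiv:2308.10106, 2023.

[16] G. Averkov, B. González Merino, I. Paschke, M. Schymura, and S. Weltge. Tight bounds on discrete quantitative Helly numbers. *Advances in Applied Mathematics*, 89:76–101, 2017.
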